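# Imitating Recent Clicks: Near-Minimax Online Learning to Rank with Any Convex Class of Rankers

Claude

*Autonomous unpublished manuscript*

## Abstract

Search engines and recommenders are often retrained on clicks that they collected a short while earlier. This loop discards old data and confuses exposure with preference. We prove that a Bayesian version of it is a near-optimal algorithm for online learning to rank in a non-stationary environment. The algorithm, ClickImitate, treats the clicks in a window of $\tau$ steps as demonstrations and samples a ranker from the resulting posterior. It uses no logged propensities, unclicked impressions, confidence bounds or change detection. For every $d$-dimensional convex class of contextual rankers, forgetting costs it $d/\tau$ per step, although estimates computed from the window have error of order $1/\sqrt\tau$. With $\Upsilon$ breakpoints and a tuned window, its $n$-step regret is $O(\sqrt{dn(\Upsilon+1)\ln n})$, with no dependence on gaps and no further dependence on the number of contexts, items or positions. The result holds in any single-click model if the clicked lists are logged. In the cascade model it suffices to log the clicked items, provided that the class contains the optimal ranker. A lower bound matches the rate up to $\sqrt{\ln n}$.

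## 1 Introduction

Online learning to rank improves a ranker from the clicks of its users [Kveton et al., 2015; Zoghi et al., 2017]. When preferences change, old clicks become misleading. Li and de Rijke [2019] studied this problem in the cascade model and proposed to compute upper confidence bounds from a sliding window or from discounted counts. Following Besbes et al. [2014], they describe a dilemma between remembering and forgetting: a long window gives biased estimates, and a short one gives noisy estimates.

The dilemma is costly when items are hard to tell apart. A window of $\tau$ steps cannot resolve gaps below $1/\sqrt\tau$, while recovering from a change takes about $\tau$ steps. Balancing the two suggests regret of order $n^{2/3}$, and the $\sqrt n$ bounds of Li and de Rijke indeed grow with the inverse gaps. Gap-free $\sqrt n$ bounds are usually obtained by keeping importance-weighted state, or by testing for changes and restarting [Auer et al., 2002; Wei and Luo, 2021].

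Deployed systems often do something simpler. They fit a model to recent clicks, serve it, and repeat. The clicks depend on what the previous model showed, so the loop reinforces its own choices. This is normally regarded as a defect to be corrected [Joachims et al., 2017; Chaney et al., 2018].

In this paper, we show that the uncorrected loop resolves the dilemma. The bias in recent clicks carries information about the ranker that collected them, and hence about data that have been deleted. A suitable posterior passes this information on with very little loss.

Our contributions are as follows.

1. We formulate non-stationary ranking over an arbitrary convex class of contextual rankers and propose ClickImitate, which depends on the past only through recent clicks.
2. We prove a leave-one-out inequality for posterior means that holds for every convex class and every data set.
3. We derive the regret bound $O(\sqrt{dnP\ln n})$. Here $P$ bounds the turnover of the benchmark's clicks, which is at most $\Upsilon+1$ and can stay bounded when every step is a breakpoint.
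4. We show that the rate is optimal up to $\sqrt{\ln n}$, and that the guarantee fails if either convexity or posterior averaging is dropped.

## 2 Background

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. There are $L$ items, and a list contains $K<L$ of them.

### 2.1 Cascade Model

In the cascade model [Craswell et al., 2008], item $a$ attracts the user with probability $\alpha(a)$, independently of other items. The user reads the list from the top and stops at the first attractive item, which is clicked. A list with item set $S$ is therefore clicked with probability $1-\prod_{a\in S}(1-\alpha(a))$. This does not depend on the order, so we may shuffle a list at no cost. The best set consists of the $K$ most attractive items.

### 2.2 Cascading Non-Stationary Bandits

In cascading non-stationary bandits [Li and de Rijke, 2019], the attraction probabilities $\alpha_t$ depend on the step $t$. A step at which they change is a *breakpoint*, and $\Upsilon_n$ is the number of breakpoints in $n$ steps. The regret is the expected number of clicks lost relative to showing the best list at every step.

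## 3 Learning to Rank from Recent Clicks

We first define a setup that contains this problem, and then present the algorithm.

### 3.1 Problem Setup

A *ranker* maps a context, such as a query, to a random list. The agent has a class of rankers indexed by a compact convex set $\Theta\subset\mathbb R^d$ with non-empty interior, where $d\ge1$. At step $t$ it selects a ranker. A user arrives with a random context, sees a list, and clicks at most once. Users are independent across steps. Their distributions are unknown and fixed in advance, and may vary arbitrarily with $t$.

A click is logged as a *record* $z$ from a countable set. A record consists of the context and a description of what was shown, such as the clicked item or the whole list. The *exposure* $\pi_\theta(z)$ is the probability that ranker $\theta$, given the context of $z$, shows a list that fits the description. Exposures are properties of the rankers, so the agent knows them. We ignore records that no ranker exposes.

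**Assumption 1.** For every record $z$, the exposure $\pi_\theta(z)$ is an affine function of $\theta$.

Let $q_t(z\mid\theta)$ be the probability that ranker $\theta$ produces record $z$ at step $t$, and let $r_t(\theta)=\sum_zq_t(z\mid\theta)$ be its click probability. The *yield* of a record is the lowest rate at which its exposure turns into clicks:
$$
\mu_t(z)=\inf_{\theta:\,\pi_\theta(z)>0}\frac{q_t(z\mid\theta)}{\pi_\theta(z)} .
$$
We compare the agent with benchmark rankers $\theta_1^*,\dots,\theta_n^*\in\Theta$, and write $\pi_t^*=\pi_{\theta_t^*}$.

**Assumption 2.** For all $t$ and $z$, we have $q_t(z\mid\theta_t^*)=\mu_t(z)\pi_t^*(z)$.

In words, a record exposed by the benchmark does at least as well per exposure under any other ranker. Similar conditions appear in [Zoghi et al., 2017; Yang et al., 2021]. The regret is
$$
R(n)=\sum_{t=1}^n r_t(\theta_t^*)-\mathbb E[\text{number of clicks in $n$ steps}].
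$$

**Arbitrary click models.** Let a record be the context and the whole list. Then $q_t(z\mid\theta)=\mu_t(z)\pi_\theta(z)$ for every $\theta$, however users behave. Assumption 2 thus holds for any benchmark, including the best ranker in the class. For example, suppose that each context is a known mixture of $J$ topics, and each topic has its own mixture weights over $N$ base rankers. This class satisfies Assumption 1 with $d=J(N-1)$.

**The cascade model.** Let a record be the context and the clicked item only. A ranker draws a set of $K$ items and shows it in uniformly random order. Assumption 1 says that the inclusion probabilities are affine in $\theta$.

**Lemma 1.** *In this setting, Assumption 2 holds if, in every context, $\theta_t^*$ shows a fixed set of $K$ items that are most attractive at step $t$.*

For the problem of Section 2.2, take $\Theta=\{\theta\in[0,1]^L:\sum_a\theta(a)=K\}$ and $\pi_\theta(a)=\theta(a)$. This set has dimension $d=L-1$ within its affine hull. To draw a list, lay intervals of lengths $\theta(a)$ end to end on $[0,K)$. Select those containing $U,U+1,\dots,U+K-1$, where $U$ is uniform on $[0,1)$, and shuffle.

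**Sessions and multiple clicks.** A step may also be a session with finitely many possible transcripts, which ends in success or failure. The record is the transcript of a successful session, and its exposure is the product of the ranker's own action probabilities along it. Again $q_t=\mu_t\pi_\theta$. Exposures are affine in the sequence form of the ranker [von Stengel, 1996], and $d$ is at most the number of pairs of a decision point and an action.

If a step can have up to $M$ clicks, we log each with probability $1/M$, never two at once. Our bounds for the logged clicks, multiplied by $M$, then apply to all clicks.

**Turnover.** Associate with record $z$ the rectangle $[0,\mu_t(z)]\times[0,\pi_t^*(z)]$. Let $Q_t$ be the disjoint union of these rectangles over $z$, and let $|\cdot|$ denote area. By Assumption 2, $|Q_t|=r_t(\theta_t^*)\le1$. With $Q_0=\emptyset$, the *turnover* is
$$
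P_n=\sum_{t=1}^n|Q_t\setminus Q_{t-1}| .
$$
If the user distribution and the benchmark change only at $\Upsilon_n$ breakpoints, then $P_n\le\Upsilon_n+1$. For deterministic benchmarks,
$$
P_n=\sum_{t=1}^n\sum_z\big(q_t(z\mid\theta_t^*)-q_{t-1}(z\mid\theta_{t-1}^*)\big)_+,\qquad q_0=0 .
$$
In the cascade model, changes to items that stay outside the top $K$ therefore contribute nothing.

### 3.2 Algorithm

For a multiset $D$ of records, let $\nu_D$ be the distribution on $\Theta$ with density proportional to
$$
\prod_{z\in D}\pi_\theta(z).
$$
This would be the posterior under a uniform prior if the records were demonstrations by an unknown ranker. We do not assume that they are.

Each step $t\in\mathbb Z$ has a *window* $W_t$. Steps outside $[n]$ carry no record. For given integers $\tau$ and $H$, we require:

- **(W1)** $W_t$ consists of $\tau$ consecutive steps in $[t-H,t-1]$, and every step lies in exactly $\tau$ windows.
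- **(W2)** If $s\in W_t$, then $\max W_s<\min W_t$.

Condition (W2) says that no click in a window was used to produce another click in the same window. Two natural schedules satisfy both conditions with $H=2\tau$:

- *Periodic retraining.* Time is split into blocks of $\tau$ steps, and $W_t$ is the block before the one containing $t$.
- *Lagged sliding window.* $W_t=\{t-2\tau+1,\dots,t-\tau\}$.

> **Algorithm 1: ClickImitate**
>
> For $t=1,\dots,n$:
> 1. Draw $s$ uniformly from $W_t$. Let $D$ be the records of the steps in $W_t\setminus\{s\}$.
> 2. Draw $\theta_t\sim\nu_D$ and show a list from ranker $\theta_t$.
> 3. If there is a click, log its record. Delete records more than $H$ steps old.

In the problem of Section 2.2, the algorithm draws inclusion probabilities from the density proportional to $\prod_a\theta(a)^{X(a)}$. Here $X(a)$ is the raw number of clicks on item $a$ in $D$.

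## 4 Analysis

We bound the regret of ClickImitate from above, bound the regret of any algorithm from below, and then discuss the results.

### 4.1 Regret Upper Bound

Let $\bar\pi_D(z)=\int\pi_\theta(z)\,d\nu_D(\theta)$ be the posterior mean exposure. The analysis rests on the following deterministic inequality.

**Lemma 2.** *Under Assumption 1, let $D=\{z_1,\dots,z_m\}$ be any multiset of records, and let $D_{-i}$ be $D$ without $z_i$. For every $\theta^*\in\Theta$,*
$$
\sum_{i=1}^m\frac{\pi_{\theta^*}(z_i)}{\bar\pi_{D_{-i}}(z_i)}\le m+d .
$$

On held-out records, no ranker beats the posterior mean by an average ratio of more than $1+d/m$.

**Theorem 3.** *Under Assumptions 1 and 2, for any windows satisfying (W1) and (W2), the regret of ClickImitate satisfies*
$$
R(n)\le\frac{dn}{\tau}+2d+H\,P_n\big(1+\ln(\tau+d)\big).
$$

The full proof is in Appendix A.3. It has four steps.

*Step 1.* Lemma 2 shows that each record keeps at least a $1/(\tau+d)$ fraction of its largest possible exposure.

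*Step 2.* By (W2), the records in a window are conditionally independent. We can therefore replace each held-out record in Lemma 2 by its distribution, which involves the exposures of the ranker that collected it.

*Step 3.* The resulting inequality says that regret above $d/\tau$ in a window lowers a potential. The potential measures, on a logarithmic scale, how little we expose the records on which the benchmark earns its clicks.

*Step 4.* The potentials cancel when we sum over windows, and the remaining terms are bounded by the turnover.

**Corollary 4.** *Let $n\ge3$ and $P\ge\max\{1,P_n\}$; for instance, $P=\Upsilon_n+1$. With either schedule of Section 3.2 and $\tau=\lceil\sqrt{dn/(P\ln n)}\rceil$,*
$$
R(n)\le15\sqrt{dnP\ln n}.
$$
*In particular, cascading non-stationary bandits can be solved with regret at most $15\sqrt{LnP\ln n}$ from recent click counts alone, for every $K$ and all gaps.*

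### 4.2 Regret Lower Bound

The rate cannot be improved beyond the logarithmic factor, even by algorithms that keep the entire history. Bounds of this kind are due to Wang et al. [2019] and Vial et al. [2022]. We include a short proof with a constant that does not depend on $K$.

**Theorem 5.** *Let $L\ge5K$ and $n\ge L(\Upsilon+1)$. For every algorithm, there is a cascading non-stationary bandit with at most $\Upsilon$ breakpoints on which*
$$
R(n)\ge\tfrac1{410}\sqrt{Ln(\Upsilon+1)} .
$$

*Proof.* Use $\Upsilon+1$ epochs of length $m=\lfloor n/(\Upsilon+1)\rfloor\ge L$, and keep the last parameters for any remaining steps. Set
$$
p=\frac1{4K},\qquad \Delta=\frac1K\sqrt{\frac{L}{320m}}\le p,\qquad \rho=\frac KL\le\frac15 .
$$
In each epoch, each item is independently *good* with probability $\rho$. Good items have attraction $p+\Delta$, and the others have attraction $p$.

Replacing a bad item in a list by a good one gains at least $\Delta(1-2p)^{K-1}\ge\Delta/2$. If there are $G$ good items, the best list contains $\min\{K,G\}$ of them. Since $\mathbb EG=K$ and $\mathbb EG^2\le K+K^2$,
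$$
\mathbb E\min\{K,G\}\ge\mathbb E\big[G-G^2/(4K)\big]\ge K/2 .
$$

Fix an epoch. Let $f_a^0$ and $f_a^1$ be the expected fractions of its steps in which item $a$ is shown, given that $a$ is bad and good, respectively. Write $\bar f^0$ and $\bar f^1$ for their averages over items. Since $(1-\rho)\sum_af_a^0\le K$, we have $\bar f^0\le5\rho/4\le1/4$.

Reveal the types of all other items, and whether each shown item was attractive. By the chain rule, the KL divergence between the two conditional laws is at most
$$
mf_a^0\,\mathrm{kl}(p,p+\Delta)\le 2mf_a^0\Delta^2/p .
$$
Pinsker's and Jensen's inequalities give
$$
\bar f^1\le\bar f^0+\sqrt{m\bar f^0\Delta^2/p}\le\tfrac14+\tfrac18 .
$$
On average, a list thus contains $\rho L\bar f^1\le3K/8$ good items. The expected regret of the epoch is at least
$$
m\cdot\frac\Delta2\cdot\frac K8=\frac1{16}\sqrt{\frac{mL}{320}} .
$$
Summing over epochs and using $m\ge n/(2(\Upsilon+1))$ proves the claim. ∎

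### 4.3 Discussion

**The price of forgetting.** The coefficient of $dn/\tau$ in Theorem 3 is asymptotically exact as $\tau/d\to\infty$. For $K=1$, $L=d+1$ and $\alpha=(1,0,\dots,0)$, the mean exposure of the first item never exceeds $\tau/(\tau+d)$. Every step then loses at least $d/(\tau+d)$.

Now consider a rule that sees perfectly debiased data, namely the full attraction vectors of the $\tau$ users in its window, and nothing else. It cannot reliably distinguish $(\frac12+\epsilon,\frac12)$ from $(\frac12,\frac12+\epsilon)$ when $\epsilon$ is a small multiple of $\tau^{-1/2}$. It therefore loses $\Omega(\tau^{-1/2})$ per step; see also [Schneider and Vodrahalli, 2024]. For a fixed class and a long window, biased clicks are more useful than complete feedback.

**When the loop fails.** Consider two items, $K=1$ and periodic retraining, and let $\theta$ be the probability of showing item 1. Let $\alpha=(1,0)$ in the first block and $\alpha=(\frac12,1)$ afterwards.

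- If we replace the posterior by maximum likelihood over $[0,1]$, the first clicks set $\theta=1$. Item 2 is not shown again until a block has no clicks, which has probability $2^{-\tau}$ per block.
- If we keep the posterior but use the non-convex class $\{\frac14,\frac34\}$, the posterior odds of $\frac34$ are $3^{X(1)-X(2)}$. After the change, that ranker produces clicks on the two items with probabilities $\frac38$ and $\frac14$. By Hoeffding's inequality, the posterior stays concentrated on this inferior ranker for $e^{\Omega(\tau)}$ steps.

**Delays.** Suppose that clicks are reported up to $b$ steps late. Shifting the sliding window back by $b$ steps preserves (W1) and (W2), with $H=2\tau+b$. The regret bound grows by $bP_n(1+\ln(\tau+d))$, so delays of order $\tau$ do not change the rate.

**Computation.** The posterior is log-concave. Given a membership oracle and inner and outer balls for $\Theta$, it can be sampled in polynomial time [Lovász and Vempala, 2007]. By coupling, a total variation error of $n^{-2}$ per step changes the regret by at most one.

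## 5 Related Work

Li and de Rijke [2019] adapted discounted and sliding-window UCB [Garivier and Moulines, 2011] to the cascade model. Their conclusion asks about other click models, and about randomized policies with bounds independent of the number of breakpoints. Theorem 3 addresses both questions. Mendelson and Tadmor [2025] show that sliding-window UCB is not minimax optimal. Wang et al. [2019] use change detection to obtain regret of order $\sqrt{Ln\Upsilon\ln n}$, with a factor that depends on the smallest change and an assumption on epoch lengths. Vial et al. [2022] establish the stationary rate $\sqrt{Ln}$ up to logarithms. The reduction of Wei and Luo [2021] makes optimistic algorithms non-stationary through tests and restarts. Unlike our algorithm, it needs no bound on the amount of change.

For a $d$-dimensional class with $K=1$, the standard static bounds are $\sqrt{Ldn}$ from Exp4 on a discretization [Auer et al., 2002], and $d\sqrt n$ from linear bandits [Bubeck et al., 2012], both up to logarithms. Eldowa et al. [2024] replace $L$ by an information capacity of the class. Our bound improves on the two standard bounds by a factor of $\sqrt{\min\{L,d\}}$, up to logarithms, and allows the benchmark to change.

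Imitating one's own successes is an old idea. With one position and no context, our rule is a windowed form of the reinforcement rule of Roth and Erev [1995]. Xu and Yun [2019] study steady states of such a rule with fading memory. Gadat et al. [2018] bound the regret of a related two-armed scheme, and Zimmert and Marinov [2024] obtain near-optimal bandit regret without importance weights. Both of those algorithms carry a persistent probability vector.

For general policy classes, the idea appears as reward-weighted regression [Dayan and Hinton, 1997; Peters and Schaal, 2007], and in samplers that alternate between policies and reward-weighted trajectories [Hoffman et al., 2007]. We know of no earlier minimax regret bound for a method of this kind over general convex classes.

The posterior mean is Cover's [1991] universal portfolio. The proof of Lemma 2 is an infinitesimal form of the shrinking argument of Blum and Kalai [1999]. On the simplex, the lemma reduces to the leave-one-out calculation for Laplace's rule; see Mourtada and Gaïffas [2022] for leave-one-out methods in density estimation.

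## 6 Conclusion

We have shown that posterior sampling on recent, uncorrected clicks attains the minimax dynamic regret for $d$-dimensional convex classes of rankers, up to $\sqrt{\ln n}$. The guarantee holds in expectation, and tuning the window requires an upper bound on the turnover. We have not evaluated the algorithm empirically. Two questions remain open here. The first is whether (W2) can be removed, which would allow discounting and windows without a lag. The second is which non-convex classes, such as softmax rankers, admit a similar guarantee.

## A Proofs

### A.1 Proof of Lemma 1

Fix a step and a context $x$. Let $p(x)$ be the probability of the context, $\alpha$ its attraction probabilities, and $S^*$ the benchmark's set. Generate a random order by giving each shown item an independent uniform label in $[0,1]$. Conditioning on the label of $a\in S$ shows that $a$ is clicked with probability
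$$
\phi(a,S)=\alpha(a)\int_0^1\prod_{b\in S\setminus\{a\}}\big(1-u\,\alpha(b)\big)\,du .
$$
The sets $S\setminus S^*$ and $S^*\setminus S$ have the same size, and no item of the first is more attractive than an item of the second. Hence $\phi(a,S)\ge\phi(a,S^*)$ whenever $a\in S\cap S^*$.

For $a\in S^*$ and $z=(x,a)$, averaging over the set drawn by $\theta$ gives
$$
q_t(z\mid\theta)\ge p(x)\,\phi(a,S^*)\,\pi_\theta(z),
$$
with equality at $\theta_t^*$. Thus $\mu_t(z)=p(x)\phi(a,S^*)$, and Assumption 2 holds for $z$. For $a\notin S^*$, both sides of Assumption 2 are zero. ∎

### A.2 Proof of Lemma 2

Write $f_i(\theta)=\pi_\theta(z_i)$. Each $f_i$ is affine, non-negative on $\Theta$ and not identically zero, so it is positive in the interior of $\Theta$. The integrals
$$
F=\int_\Theta\prod_jf_j(\theta)\,d\theta,\qquad F_i=\int_\Theta\prod_{j\ne i}f_j(\theta)\,d\theta
$$
are therefore positive, and $\bar\pi_{D_{-i}}(z_i)=F/F_i$.

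For $\epsilon\in(0,1)$, the map $\theta\mapsto(1-\epsilon)\theta+\epsilon\theta^*$ sends $\Theta$ injectively into itself and has Jacobian $(1-\epsilon)^d$. Restricting the integral $F$ to its image gives
$$
\begin{aligned}
F&\ge(1-\epsilon)^d\int_\Theta\prod_j\big((1-\epsilon)f_j(\theta)+\epsilon f_j(\theta^*)\big)\,d\theta\\
&\ge(1-\epsilon)^{d+m}F+\epsilon(1-\epsilon)^{d+m-1}\sum_if_i(\theta^*)F_i .
\end{aligned}
$$
In the second line, we expanded the product and dropped the terms with two or more factors $f_j(\theta^*)$, all of which are non-negative. Hence
$$
\sum_i\frac{f_i(\theta^*)F_i}{F}\le\frac{1-(1-\epsilon)^{d+m}}{\epsilon(1-\epsilon)^{d+m-1}} .
$$
The right-hand side tends to $d+m$ as $\epsilon\to0$. ∎

### A.3 Proof of Theorem 3

For $t\notin[n]$, set $\mu_t=0$ and choose $\theta_t^*\in\Theta$ arbitrarily, so that $|Q_t|=0$. Let $g_t$ be the probability that the algorithm receives a click at step $t$, with $g_t=0$ outside $[n]$. Then
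$$
R(n)=\sum_{t\in\mathbb Z}\big(|Q_t|-g_t\big).
$$

For $t\in\mathbb Z$ and $s\in W_t$, let $\bar\pi_{t,s}$ be the posterior mean exposure given the records of $W_t\setminus\{s\}$. Put
$$
\bar\pi_t=\frac1\tau\sum_{s\in W_t}\bar\pi_{t,s}.
$$
For $t\in[n]$, this is the mean exposure of the algorithm at step $t$ given the past. Define
$$
v_t(z)=\mu_t(z)\pi_t^*(z),\qquad w_{s,t}(z)=\min\{\mu_s(z),\mu_t(z)\}\cdot\min\{\pi_s^*(z),\pi_t^*(z)\}.
$$
These are the areas of a rectangle and of the intersection of two rectangles. Consequently,
$$
\sum_z\big(v_s(z)-w_{s,t}(z)\big)=|Q_s\setminus Q_t|,\qquad\sum_z\big(v_t(z)-w_{s,t}(z)\big)=|Q_t\setminus Q_s| .\tag{1}
$$

**Step 1: exposures stay bounded below.** Let $\hat\pi(z)=\max_{\theta\in\Theta}\pi_\theta(z)>0$. The posterior defining $\bar\pi_{t,s}$ uses at most $\tau-1$ records. Add $z$ to them and apply Lemma 2, with a maximizer of $\pi_\theta(z)$ as $\theta^*$. Keeping only the term of the added record gives $\hat\pi(z)/\bar\pi_{t,s}(z)\le\tau+d$.

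With $B=\ln(\tau+d)$, the quantities
$$
\ell_{t,s}(z)=\ln\frac{\hat\pi(z)}{\bar\pi_{t,s}(z)},\qquad\ell_t(z)=\ln\frac{\hat\pi(z)}{\bar\pi_t(z)}
$$
therefore lie in $[0,B]$. Convexity of $-\ln$ gives
$$
\frac1\tau\sum_{s\in W_t}\ell_{t,s}(z)\ge\ell_t(z).\tag{2}
$$
Define the potential
$$
\Phi_t=\mathbb E\sum_zv_t(z)\ell_t(z).
$$
It lies in $[0,B]$ and vanishes for $t\notin[n]$.

**Step 2: held-out records.** Fix $t$, and let $\mathcal G$ be generated by the outcomes of all steps before $\min W_t$. The outcome of a step $s\in W_t$ depends only on the records in $W_s$ and on fresh randomness. By (W2), those records are $\mathcal G$-measurable. Hence $\bar\pi_s$ is $\mathcal G$-measurable, and the outcomes of the steps in $W_t$ are conditionally independent given $\mathcal G$.

Let $Y_s(z)$ indicate that step $s$ produces record $z$. By the definition of the yield,
$$
\mathbb E[Y_s(z)\mid\mathcal G]\ge\mu_s(z)\bar\pi_s(z).
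$$
This also holds for $s\notin[n]$, where both sides are zero.

Let $I_t=1$ if $W_t$ meets $[n]$, and $I_t=0$ otherwise. Apply Lemma 2 to the records in $W_t$, with $\theta^*=\theta_t^*$. Each step has at most one record, so
$$
\sum_{s\in W_t}\sum_zY_s(z)\frac{\pi_t^*(z)}{\bar\pi_{t,s}(z)}\le\sum_{s\in W_t}\sum_zY_s(z)+dI_t .
$$
The function $\bar\pi_{t,s}$ depends only on the other steps in $W_t$. It is thus conditionally independent of $Y_s$ given $\mathcal G$. Taking expectations and using $\mu_s(z)\pi_t^*(z)\ge w_{s,t}(z)$ yields
$$
\sum_{s\in W_t}\mathbb E\sum_zw_{s,t}(z)\frac{\bar\pi_s(z)}{\bar\pi_{t,s}(z)}\le\sum_{s\in W_t}g_s+dI_t .\tag{3}
$$

**Step 3: the potential inequality.** We suppress the argument $z$. Using $x\ge1+\ln x$, then $w_{s,t}\le\min\{v_s,v_t\}$ and Step 1, we obtain
$$
\begin{aligned}
w_{s,t}\frac{\bar\pi_s}{\bar\pi_{t,s}}
&\ge w_{s,t}\,(1+\ell_{t,s}-\ell_s)\\
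&\ge v_s-(v_s-w_{s,t})+v_t\ell_{t,s}-B(v_t-w_{s,t})-v_s\ell_s .
\end{aligned}
$$
Substitute this into (3), divide by $\tau$, and apply (1) and (2):
$$
\frac1\tau\sum_{s\in W_t}\big(|Q_s|-g_s\big)\le\frac{dI_t}\tau+\frac1\tau\sum_{s\in W_t}\Phi_s-\Phi_t+\frac1\tau\sum_{s\in W_t}\big(|Q_s\setminus Q_t|+B|Q_t\setminus Q_s|\big).\tag{4}
$$

**Step 4: summation.** Sum (4) over $t\in\mathbb Z$. Only finitely many terms are non-zero. Every step lies in exactly $\tau$ windows, so the left-hand sides sum to $R(n)$ and the potentials cancel.

A window that meets $[n]$ is contained in $[2-\tau,n+\tau-1]$. Each window has $\tau$ steps and each step lies in $\tau$ windows, so double counting gives $\sum_tI_t\le n+2\tau$.

For $s<t$,
$$
|Q_t\setminus Q_s|\le\sum_{u=s+1}^t|Q_u\setminus Q_{u-1}|,\qquad|Q_s\setminus Q_t|\le\sum_{u=s+1}^t|Q_{u-1}\setminus Q_u| .
$$
By definition, $\sum_{u\in\mathbb Z}|Q_u\setminus Q_{u-1}|=P_n$. The areas $|Q_u|$ start and end at zero, so $\sum_{u\in\mathbb Z}|Q_{u-1}\setminus Q_u|=P_n$ as well. By (W1), each $u$ satisfies $s<u\le t$ for at most $H\tau$ pairs $(s,t)$ with $s\in W_t$. The last terms of (4) therefore sum to at most $HP_n(1+B)$. Altogether,
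$$
R(n)\le\frac{d(n+2\tau)}{\tau}+HP_n(1+B).\qquad∎
$$

### A.4 Proof of Corollary 4

Let $A=\sqrt{dnP\ln n}$. If $dP\ln n\ge n$, then $R(n)\le n\le A$.

Otherwise, $d\le n$ and $x=\sqrt{dn/(P\ln n)}$ lies in $[1,n]$. Then $x\le\tau\le2x$, and
$$
1+\ln(\tau+d)\le1+\ln(3n)\le3\ln n .
$$
Since $H=2\tau$ and $d\le A$, Theorem 3 gives
$$
R(n)\le\frac{dn}{x}+2d+12\,xP\ln n\le A+2A+12A=15A .
$$
For cascading non-stationary bandits, apply this bound with Lemma 1 and $d=L-1$. ∎
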